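\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\cl}{\mathscr{C}}
\newcommand{\ft}{\mathscr{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}

\title{On Influence Signs and Memorization: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Influence functions estimate how a trained model responds to the removal of
one training point. Kounavis, Dia and Ramazanli call a point memorizable when
its influence on the parameters exceeds a threshold, and prove that the sign
of its influence on a test loss certifies this at one of two explicit
thresholds. We derive their theorem, with the same hypotheses and constants,
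from a one-line inequality that does not involve the sign: the parameter
influence of every training point is at least the sum of the two thresholds.
We also show that both thresholds in the theorem can be doubled, and that the
factor two is optimal. The three other theorems of their paper, including the
one relating signs to labels, are given short proofs with the omitted terms
written out.
\end{abstract}

\section{Introduction}

Influence functions [2][3][4] describe the first order effect of reweighting a
training point. Kounavis, Dia and Ramazanli [1] study them as a means of
deciding which points a large learning system should keep. The result
announced in their abstract, and the one behind their sampling proposal, is
their Theorem 3. It says that a point with positive influence on a test loss is
$D^+$-memorizable, and a point with negative influence is $D^-$-memorizable,
for explicit thresholds $D^+$ and $D^-$. We take this as the main theorem.

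The only earlier proof we know is the one in [1]. It splits the influence into
two sums weighted by the eigenvalues of the inverse Hessian, uses the sign to
decide which sum is larger, and bounds the larger from above and the smaller
from below, once for each sign. We show that the weighted sums need not be
formed or compared. Our results are the following:

\begin{itemize}
\item The parameter influence of every training point has norm at least
$D^++D^-$. The line that proves this also proves the main theorem, since the
sign is needed only to exclude equality. Its two termwise estimates already
occur in [1]. What is new is that they suffice on their own.
\item The main theorem remains true with thresholds $2D^+$ and $2D^-$, and
with no larger constant.
\item Theorem 4 of [1], on signs and labels, is called there the main theorem
of its section. We prove it without the two lemmas that precede it in [1]. The
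idea used here is due to Koh and Liang [2, Section 2.3].
\end{itemize}

Theorems 1--4 below correspond to Theorems 1--4 of [1], and no result of [1] is
used without proof. The main theorem is proved in Section \ref{s:mem}, which
needs only the notation of Sections \ref{s:prelim} and \ref{s:standard}.

\section{Preliminaries and notation}
\label{s:prelim}

Let $\mathcal{Z}$ consist of $n$ training points $z_i=(x_i,y_i)$. Let
$\hat\theta\in\mathbb{R}^\mu$ minimize
$R(\theta)=\frac1n\sum_i\Loss(z_i,\theta)$, for a twice differentiable loss
$\Loss$. As in [1], the Hessian $H=\nabla^2R(\hat\theta)$ is assumed positive
definite. For a training point $z_p$ and a test point $z_t$ we write
\begin{equation}
a_p=\nabla_\theta\Loss(z_p,\hat\theta),\qquad
a_t=\nabla_\theta\Loss(z_t,\hat\theta).
\end{equation}
The identity matrix is $\Id$ and the all-ones column is $\mathbf{1}$. A norm
without a subscript is the Euclidean norm or the associated operator norm.

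\section{Standard influence functions}
\label{s:standard}

We recall the formulas of Koh and Liang [2]. Adding $\epsilon\Loss(z_p,\theta)$
to the risk and differentiating the stationarity condition at $\epsilon=0$
leads to the influences on the parameters and on the test loss:
\begin{equation}
\label{e:influence}
I_{up}=-H^{-1}a_p,\qquad I_{loss}=-a_t^\top H^{-1}a_p.
\end{equation}
All four theorems of [1] work with these expressions, and we take them as
definitions. If $\hat\theta_{-p}$ is the minimizer obtained without $z_p$, we
define the remainder $E_0$ by
\begin{equation}
\label{e:removal}
\Loss(z_t,\hat\theta_{-p})-\Loss(z_t,\hat\theta)=-\frac1n I_{loss}+E_0.
\end{equation}

In [1], certain terms are assumed \emph{negligible}, with tolerances left
unspecified, and are then omitted from the conclusions. One of them is $E_0$.
Theorems 2 and 4 of [1] are stated under this convention. For each of the two
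we prove an exact relation, which becomes the statement in [1] when the terms
assumed negligible there are deleted. The main theorem involves no such terms.

\section{Classification influence}

Suppose the model is a featurizer $\ft$ followed by a classifier $\cl$, and
list the classifier parameters first. Split the gradients accordingly, as
$a_p^\top=(g_p^\top\;f_p^\top)$ and $a_t^\top=(g_t^\top\;f_t^\top)$. Let
$H_\cl$ be the upper left block of $H$.

\begin{defn}
(Classification influence [1]). The classification influence of $z_p$ on $z_t$
is $I^{(\cl)}_{loss}=-g_t^\top H_\cl^{-1}g_p$.
\end{defn}

\begin{thm}
\label{t:class}
(On classification influence and full influence). Write $H=Q^\top\Lambda Q$,
with $Q$ orthogonal and $\Lambda$ diagonal, partitioned like the parameters:
\[
Q=\begin{pmatrix}Q_\cl&\alpha\\ \beta&\gamma\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}\Lambda_\cl&0\\0&\Lambda_\ft\end{pmatrix}.
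\]
Set $B=Q_\cl^\top\Lambda_\cl^{-1}Q_\cl$,
$\mathcal{T}_1=\beta^\top\Lambda_\ft\beta$, and
\begin{gather*}
\mathsf{F}_1=\beta^\top\Lambda_\ft^{-1}\beta,\quad
\mathsf{F}_2=Q_\cl^\top\Lambda_\cl^{-1}\alpha+\beta^\top\Lambda_\ft^{-1}\gamma,\quad
\mathsf{F}_3=\alpha^\top\Lambda_\cl^{-1}\alpha+\gamma^\top\Lambda_\ft^{-1}\gamma,\\
\mathcal{T}_2=g_t^\top\mathsf{F}_1g_p+g_t^\top\mathsf{F}_2f_p
+f_t^\top\mathsf{F}_2^\top g_p+f_t^\top\mathsf{F}_3f_p.
\end{gather*}
Then
\begin{equation}
\label{e:class}
-I^{(\cl)}_{loss}=g_t^\top(Q_\cl^\top\Lambda_\cl Q_\cl+\mathcal{T}_1)^{-1}g_p,
\qquad
-I_{loss}=g_t^\top Bg_p+\mathcal{T}_2.
\end{equation}
When $I_{loss}\neq0$, the ratio $I^{(\cl)}_{loss}/I_{loss}$ is therefore the
quotient of the two right hand sides.
\end{thm}

\begin{proof}
Block multiplication gives $H_\cl=Q_\cl^\top\Lambda_\cl Q_\cl+\mathcal{T}_1$ and
\[
H^{-1}=Q^\top\Lambda^{-1}Q=
\begin{pmatrix}B+\mathsf{F}_1&\mathsf{F}_2\\
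\mathsf{F}_2^\top&\mathsf{F}_3\end{pmatrix}.
\]
Substitute these in the definitions of the two influences.
\end{proof}

This is the computation of [1], and we claim no simplification of it. In [1] it
is then inferred, without an estimate, that $I_{loss}-I^{(\cl)}_{loss}$ is
negligible when $\mathcal{T}_1$ and $\mathcal{T}_2$ are. We supply an estimate.

\begin{lem}
\label{l:error}
(On the error of classification influence). If $H$ has smallest eigenvalue
$\ell$ and condition number $\kappa$, then
\[
|I_{loss}-I^{(\cl)}_{loss}|\le
|\mathcal{T}_2|+(\kappa+2)\,\ell^{-2}\,\|\mathcal{T}_1\|\,\|g_t\|\,\|g_p\|.
\]
\end{lem}

\begin{proof}
Put $\tau=\|\mathcal{T}_1\|/\ell$. The matrix
$\Id-Q_\cl^\top Q_\cl=\beta^\top\beta\preceq\mathcal{T}_1/\ell$ has norm at most
$\tau$. So does $\Id-Q_\cl Q_\cl^\top$, which has the same eigenvalues because
$Q_\cl$ is square. Since $\|Q_\cl\|\le1$ and $\|B\|\le1/\ell$, the matrix
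\[
H_\cl B-\Id=Q_\cl^\top\Lambda_\cl(Q_\cl Q_\cl^\top-\Id)\Lambda_\cl^{-1}Q_\cl
+(Q_\cl^\top Q_\cl-\Id)+\mathcal{T}_1B
\]
has norm at most $(\kappa+2)\tau$. As $H_\cl\succeq\ell\,\Id$, we get
$\|B-H_\cl^{-1}\|\le(\kappa+2)\tau/\ell$. Now subtract the two relations in
(\ref{e:class}).
\end{proof}

\section{Relative influence}

We next replace $H$ by a Hessian computed from part of the data.

\begin{defn}
(Relative influence [1]). Let $K$ be the average of
$\nabla_\theta^2\Loss(z,\hat\theta)$ over $m$ of the training points, and assume
that it is positive definite. The relative influence of $z_p$ on $z_t$ is
$I^{(m)}_{loss}=-a_t^\top K^{-1}a_p$.
\end{defn}

\begin{thm}
\label{t:relative}
(On the proportionality of relative and full influence). Fix $z_t$ and
$\delta\neq0$ such that $G=\mathbf{1}a_t^\top+\delta\,\Id$ is invertible. Let
$\rho$ be the sum of the first row of $W=GKH^{-1}G^{-1}$, which does not depend
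on $z_p$. For a training point with $I^{(m)}_{loss}\neq0$, set
\[
r=I_{loss}/I^{(m)}_{loss},\qquad \mathsf{p}=a_t^\top a_p,\qquad
\mathcal{N}=\delta KG^{-1}(H^{-1}-rK^{-1}).
\]
Then, with the subscript $1$ denoting the first coordinate,
\begin{equation}
\label{e:relative}
\mathsf{p}\,(r-\rho)=\delta\,(Wa_p)_1-r\delta\,(a_p)_1-(G\mathcal{N}a_p)_1.
\end{equation}
\end{thm}

\begin{proof}
By the definition of $r$, the vector $w=(H^{-1}-rK^{-1})a_p$ is orthogonal to
$a_t$. Hence $Gw=\delta w$ and $\mathcal{N}a_p=Kw$. It follows that
\[
G\mathcal{N}a_p=(W-r\,\Id)\,Ga_p=(W-r\,\Id)(\mathsf{p}\mathbf{1}+\delta a_p).
\]
The first coordinate of this equation is (\ref{e:relative}).
\end{proof}

The first condition of Theorem 2 in [1] makes the last term of
(\ref{e:relative}) negligible, and the second condition does the same for the
other two terms on the right. That theorem also assumes $\mathsf{p}\neq0$.
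Deleting the three terms leaves $r=\rho$ for every $z_p$, which [1] writes in
reciprocal form. The existence of $G^{-1}$ and $r$ is presupposed in [1], where
both appear in the hypotheses.

\section{Memorization and generalization}
\label{s:mem}

We come to the main theorem. Fix an orthonormal eigenbasis of $H$. Let
$\lambda_1,\ldots,\lambda_\mu>0$ be the corresponding eigenvalues of $H^{-1}$,
and let $\lambda_{min}$ be the least of them. Let $\chi$ and $\psi$ be the
coordinate vectors of $a_p$ and $a_t$ in this basis. With the $1$-norm taken in
the same basis, relation (\ref{e:influence}) gives
\begin{equation}
\label{e:coords}
\|I_{up}\|_1=\sum_i\lambda_i|\chi_i|,\qquad
I_{loss}=-\sum_i\lambda_i\chi_i\psi_i.
\end{equation}

\begin{defn}
(Memorizable and generalizable points [1]). The point $z_p$ is $D$-memorizable
if $\|I_{up}\|_1>D$, and $D$-generalizable otherwise.
\end{defn}

This notion concerns the parameters. It differs from the label memorization
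studied by Feldman and Zhang [5], which concerns the prediction at $z_p$.

\begin{thm}
\label{t:main}
(On the influence sign and memorizable points). Let $z_t$ be a test point with
$a_t\neq0$. For each training point set
\[
T^+(z_p)=\sum_i\max(\chi_i\psi_i,0),\qquad
T^-(z_p)=\sum_i\max(-\chi_i\psi_i,0),
\]
and define the thresholds
\[
D^\pm=\frac{\lambda_{min}}{\|\psi\|_\infty}\,\min_{z\in\mathcal{Z}}T^\pm(z).
\]
Then, for every $z_p\in\mathcal{Z}$:
\begin{itemize}
\item $I_{loss}>0$ implies that $z_p$ is $D^+$-memorizable;
\item $I_{loss}<0$ implies that $z_p$ is $D^-$-memorizable.
\end{itemize}
\end{thm}

\begin{proof}
Since $\lambda_i\ge\lambda_{min}$ and $|\psi_i|\le\|\psi\|_\infty$,
\begin{equation}
\label{e:main}
\|I_{up}\|_1\;\ge\;\frac{\lambda_{min}}{\|\psi\|_\infty}\sum_i|\chi_i\psi_i|
\;=\;\frac{\lambda_{min}}{\|\psi\|_\infty}\big(T^+(z_p)+T^-(z_p)\big).
\end{equation}
If $\pm I_{loss}>0$, then $\mp\chi_i\psi_i>0$ for some $i$, by (\ref{e:coords}).
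Thus $T^\mp(z_p)>0$, and the right hand side of (\ref{e:main}) exceeds $D^\pm$.
\end{proof}

The rest of this section is not needed for Theorem \ref{t:main}. We first record
what else relation (\ref{e:main}) gives.

\begin{cor}
\label{c:sign}
(On what the sign contributes). In the setting of Theorem \ref{t:main}, every
training point satisfies $\|I_{up}\|_1\ge D^++D^-$. If both thresholds are
positive, every training point is therefore both $D^+$-memorizable and
$D^-$-memorizable. For any values of the thresholds, Theorem \ref{t:main}
remains true with $-a_t^\top a_p$ in place of $I_{loss}$.
\end{cor}

\begin{proof}
Relation (\ref{e:main}) holds for every training point, and its right hand side
is at least $D^++D^-$. For the last claim, $-a_t^\top a_p=T^-(z_p)-T^+(z_p)$, so
$\pm(-a_t^\top a_p)>0$ again forces $T^\mp(z_p)>0$.
\end{proof}

Using the value of $I_{loss}$ gives the best constant, again in one line.

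\begin{lem}
\label{l:sharp}
(On the optimal thresholds). In the setting of Theorem \ref{t:main}, every
training point satisfies, for both choices of sign,
\[
\|I_{up}\|_1\ge2D^\pm\pm\frac{I_{loss}}{\|\psi\|_\infty}.
\]
Hence Theorem \ref{t:main} holds with $2D^\pm$ in place of $D^\pm$. In neither
of its statements can $2$ be replaced by a larger constant.
\end{lem}

\begin{proof}
The numbers $|\chi_i\psi_i|\pm\chi_i\psi_i$ are nonnegative and add up to
$2T^\pm(z_p)$. By (\ref{e:coords}),
\[
\|\psi\|_\infty\|I_{up}\|_1\mp I_{loss}
\ge\sum_i\lambda_i\big(|\chi_i\psi_i|\pm\chi_i\psi_i\big)
\ge2\lambda_{min}T^\pm(z_p)\ge2\|\psi\|_\infty D^\pm.
\]
For optimality, take the loss $\frac12\|\theta-x\|^2$ on $\mathbb{R}^2$, the
training inputs $\pm(-1,1+\eta)$ with $\eta>0$, and the test input $(-1,-1)$.
Then $\hat\theta=0$ and $H=\Id$. In the standard basis $\psi=(1,1)$ and
$D^+=D^-=1$. The two training points have $I_{loss}=\pm\eta$ and
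$\|I_{up}\|_1=2+\eta$, and $\eta$ can be arbitrarily small.
\end{proof}

\section{On the influence sign and the label}

In this section the labels are $0$ and $1$, and the featurizer outputs a vector
$u$ with nonnegative entries. Let $v$ be $u$ with a final entry $1$ appended for
the bias. The classifier predicts $\sigma(\theta_\cl^\top v)$, where
$\sigma(s)=1/(1+e^{-s})$. Its loss is the binary cross entropy, which can be
written as
\begin{equation}
\label{e:bce}
\Loss=\ln\big(1+e^{\theta_\cl^\top v}\big)-y\,\theta_\cl^\top v.
\end{equation}

Koh and Liang [2, Section 2.3 and Figure 1] factor the influence for this loss
into two residuals and a bilinear form in the features. They also observe that,
for nonnegative features, the labels determine the sign when the inverse Hessian
is left out. The proof below applies their observation to a matrix with
nonnegative entries. Residual factorizations for more general losses are given
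by Geertsema and Geertsema [6].

\begin{defn}
\label{d:correction}
(Positivity correction). A matrix $\Delta$ is a positivity correction if all
entries of $H_\cl^{-1}+\Delta$ are nonnegative and its last diagonal entry is
positive.
\end{defn}

The ``almost positive elements'' hypothesis of [1] provides a matrix $\Delta$
such that $H_\cl^{-1}+\Delta$ has nonnegative entries and $g_t^\top\Delta g_p$ is
negligible. Our condition on the last diagonal entry is no further restriction.
It is met after an arbitrarily small increase of that entry of $\Delta$, which
changes $g_t^\top\Delta g_p$ by an arbitrarily small amount.

\begin{thm}
\label{t:labels}
(On the sign being determined by the labels). Let $\Delta$ be a positivity
correction. For a training point $z_p$ and a test point $z_t$, set
\[
E=\big(I_{loss}-I^{(\cl)}_{loss}\big)+g_t^\top\Delta g_p.
\]
Then $I_{loss}-E$ is negative if $y_t=y_p$ and positive if $y_t\neq y_p$.
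Consequently,
\begin{equation}
\label{e:change}
\Loss(z_t,\hat\theta_{-p})-\Loss(z_t,\hat\theta)-(E_0-E/n)
\end{equation}
is positive if $y_t=y_p$ and negative if $y_t\neq y_p$.
\end{thm}

\begin{proof}
The gradient of (\ref{e:bce}) at $\hat\theta_\cl$ is $d\,v$, where
$d=\sigma(\hat\theta_\cl^\top v)-y$ is positive for $y=0$ and negative for $y=1$.
Therefore
\[
I_{loss}-E=-d_t\,d_p\;v_t^\top(H_\cl^{-1}+\Delta)\,v_p.
\]
The last factor is positive, because its terms are nonnegative and the term that
pairs the two bias entries is positive. This proves the first claim. By
(\ref{e:removal}), expression (\ref{e:change}) equals $-(I_{loss}-E)/n$.
\end{proof}

Theorem 4 of [1] assumes that $E_0$, $\mathcal{T}_1$, $\mathcal{T}_2$ and
$g_t^\top\Delta g_p$ are negligible. Lemma \ref{l:error} bounds $E$ in terms of
the last three. Deleting $E$ and $E_0$ gives the sign formula and the four loss
inequalities stated there.

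The proof in [1] assigns a sign to each coordinate of each gradient, using the
convention $\mathsf{sign}(0)=1$. That step fails for a zero feature of a point
with label $1$. The proof above covers this case, since it takes the sign of the
scalar $d$ only.

\section{Discussion}

The memorization theorem of [1] follows from the single inequality
(\ref{e:main}). The original proof is also elementary, and the saving is the
removal of its central step, the comparison of the two weighted sums. Removing
that step shows that every training point reaches both thresholds, whatever the
sign of its influence. When both thresholds are positive, Theorem \ref{t:main}
therefore does not separate the points to memorize from the points to generalize
upon. A sampling rule would need a bound that varies with the point, such as the
one in Lemma \ref{l:sharp}. We have not tested such a rule experimentally.

\section*{References}

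\small

\noindent
[1] M. Kounavis, O. Dia and I. Ramazanli, ``On Influence Functions,
Classification Influence, Relative Influence, Memorization and Generalization'',
arXiv:2305.16094, 2023.

\medskip\noindent
[2] P. W. Koh and P. Liang, ``Understanding Black-box Predictions via Influence
Functions'', International Conference on Machine Learning, 2017.
arXiv:1703.04730.

\medskip\noindent
[3] F. R. Hampel, ``The influence curve and its role in robust estimation'',
Journal of the American Statistical Association, 69(346):383--393, 1974.

\medskip\noindent
[4] R. D. Cook and S. Weisberg, ``Residuals and Influence in Regression'',
Chapman and Hall, 1982.

\medskip\noindent
[5] V. Feldman and C. Zhang, ``What Neural Networks Memorize and Why:
Discovering the Long Tail via Influence Estimation'', Advances in Neural
Information Processing Systems, 2020. arXiv:2008.03703.

\medskip\noindent
[6] P. Geertsema and S. Geertsema, ``Influence Is the Target-Response Jacobian
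Times Residuals'', arXiv:2610.27689, 2026.

\end{document}
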